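# Hereditary half-integral strengthenings of the Chudak–Hochbaum scheduling relaxation are either no better or NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak and Hochbaum gave a relaxation of $1|\text{prec}|\sum w_jC_j$ that is half-integral, compact, and solvable by a minimum cut. We ask whether it can be strengthened without losing half-integrality. We consider all relaxations that imply its constraints, whose feasible solutions remain feasible when jobs are deleted, and whose bound does not decrease when precedence constraints are added. Suppose that such a relaxation always has a half-integral optimal solution or, more generally, one with a fixed denominator. We prove that either it gives exactly the Chudak–Hochbaum bound on every instance, or its bound is NP-hard to compute. In the second case, if its feasible region does not depend on the weights, it needs linear programs of size $2^{n^{\Omega(1)}}$ and semidefinite programs of superpolynomial size. These size bounds use no complexity assumption.

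*Keywords:* Scheduling; Precedence constraints; Half-integrality; Linear programming; Extended formulations

## 1. Introduction

An instance of $1|\text{prec}|\sum w_jC_j$ consists of $n$ jobs and a partial order $\prec$ on them. Each job $j$ has a processing time $p_j$ and a weight $w_j$, both positive integers written in binary. A schedule is a sequence of the jobs on one machine in which $i$ comes before $j$ whenever $i\prec j$. The goal is a schedule that minimizes $\sum_j w_jC_j$, where $C_j$ is the time at which job $j$ ends.

Potts [17] formulated the problem with one variable for each ordered pair of jobs. Chudak and Hochbaum [5] kept only those of his inequalities that reduce to two variables. By the theory of Hochbaum et al. [11], the resulting linear program SLO is half-integral and is solved by one minimum cut. Its value is at least half the optimum. Correa and Schulz [6] related SLO to vertex cover, and Ambühl and Mastrolilli [1] showed that the omitted inequalities are not needed. The known limits concern the worst-case ratio. Chekuri and Motwani [4] gave instances on which the integrality gap tends to 2. Bansal and Khot [3] excluded any better approximation factor under a variant of the Unique Games Conjecture.

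These results leave room for a relaxation that is still half-integral and efficiently solvable, and that beats SLO on many instances. The bound of SLO is inexact already for six jobs, and one simple class of inequalities improves it.

In this paper we show that there is no such room, unless P = NP. We call a relaxation a *hereditary strengthening* of SLO if it implies the constraints of SLO, its feasible solutions remain feasible when jobs are deleted, and its bound does not decrease when precedence constraints are added. It need not be linear or convex, and its constraints may involve any number of jobs and their data. Suppose that, for some fixed $d$, it always has an optimal solution in multiples of $1/d$. We prove that if it beats SLO on *even one instance*, then its bound is NP-hard to compute (Theorem 2.6). Thus, if P ≠ NP, the minimum cut bound is the best polynomial-time bound of this kind, instance by instance.

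The same construction gives unconditional lower bounds. If, in addition, the feasible region does not depend on the weights, then it has no linear or semidefinite formulation of polynomial size (Theorem 3.1). Consequently, adding any finite list of inequality types to SLO either never changes the bound or makes the denominators unbounded.

The closest results that we know concern other problems. Rodríguez-Heck et al. [19] studied stable set formulations that are built from facets and are compatible with induced subgraphs and 1-sums. Among these, only the edge relaxation and the exact formulation are persistent. Kolmogorov [12] showed that roof duality is the tightest bisubmodular relaxation of a quadratic pseudo-Boolean function. We assume neither persistency nor bisubmodularity. Our reduction builds on an encoding of graphs due to Ambühl et al. [2]. The new ingredients are a numerical invariant of an arbitrary strengthening, a doubling argument that finds prescribed fractional solutions in it, and a gadget that turns one obstruction in the strengthening into a constraint on all cliques of a fixed size.

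## 2. Strengthenings with bounded denominators

### 2.1. The relaxation of Chudak and Hochbaum

For distinct jobs $i$ and $j$, the variable $\delta_{ij}$ indicates that $i$ comes before $j$. We also write it as $\delta(i,j)$, and we identify a schedule with its 0–1 vector. The objective is

$$\operatorname{cost}(\delta)=\sum_j p_jw_j+\sum_{i\ne j}p_iw_j\delta_{ij}.$$

For an instance $I$, let $\mathsf{SLO}(I)$ be the set of nonnegative vectors satisfying

$$\delta_{ij}+\delta_{ji}=1\quad\text{for } i\neq j,\tag{1}$$

$$\delta_{ij}=1\quad\text{for } i\prec j,\tag{2}$$

$$\delta_{li}\le\delta_{lj}\quad\text{for } i\prec j,\ l\notin\{i,j\}.\tag{3}$$

The minimum cost over this set is $\mathsf{OPT}_{\mathsf{SLO}}(I)$. We write $i\parallel j$ when $i$ and $j$ are distinct and unrelated.

We shall use the following consequence of (1)–(3). For $i\ne j$ and $i'\ne j'$,

$$\delta_{ij}\le\delta_{i'j'}\quad\text{if } i'\preceq i\text{ and } j\preceq j'.\tag{4}$$

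Indeed, if $i=j'$, then $j\prec i$ and $\delta_{ij}=0$. Otherwise (1) and (3) give $\delta_{ij}\le\delta_{ij'}\le\delta_{i'j'}$.

The *midpoint* $\mu^Q$ of a partial order $Q$ has $\mu^Q_{ij}=1$ if $i$ precedes $j$ in $Q$, has $\mu^Q_{ij}=0$ if $j$ precedes $i$, and has $\mu^Q_{ij}=\frac12$ otherwise. It satisfies (1)–(3) whenever $Q$ extends $\prec$. The next lemma is a form of the theorem of Ambühl and Mastrolilli [1]. We derive it from their exchange argument.

**Lemma 2.1.** *For every instance $I$ there is a partial order $Q$ extending $\prec$ with $\operatorname{cost}(\mu^Q)=\mathsf{OPT}_{\mathsf{SLO}}(I)$.*

**Proof.** Take an optimal $\delta$ with as few entries equal to 1 as possible. By averaging, these entries equal 1 in every optimal solution.

Fix a job $k$ and put $y_i=\delta_{ki}$. Let $\delta^k$ agree with $\delta$ on the pairs containing $k$, and set

$$\delta^k_{ij}=\operatorname{median}\{\,y_j-y_i,\ \delta_{ij},\ 1+y_j-y_i\,\}\qquad(i,j\neq k).$$

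This vector has entries in $[0,1]$ and satisfies (1). It satisfies (2) because $i\prec j$ implies $y_i\le y_j$. For (3), let $i\prec j$ and $l\notin\{i,j\}$.

- If $k\notin\{i,j,l\}$, each argument of the median for $\delta^k_{li}$ is at most the corresponding argument for $\delta^k_{lj}$.
- If $k=l$, neither side has changed.
- If $k=i$, then $y_j=1$, so $\delta^k_{lj}\ge1-y_l=\delta^k_{li}$.
- If $k=j$, then $y_i=0$, so $\delta^k_{li}\le1-y_l=\delta^k_{lj}$.

Thus $\delta^k$ is feasible.

For distinct $k,i,j$, put $\rho_{kij}=\max\{0,\delta_{ki}+\delta_{ij}+\delta_{jk}-2\}$. Then $\delta^k_{ij}=\delta_{ij}-\rho_{kij}+\rho_{kji}$. Since $\rho$ is invariant under cyclic shifts of its indices,

$$\sum_kp_k\bigl(\operatorname{cost}(\delta^k)-\operatorname{cost}(\delta)\bigr)=\sum_{k,i,j}\rho_{kij}\,(p_kp_jw_i-p_kp_iw_j)=0 .$$

Hence every $\delta^k$ is optimal. If $\delta_{ki}=\delta_{ij}=1$ and $\delta_{jk}>0$, then $\delta^k_{ij}<1$, contrary to the choice of $\delta$. So the pairs with $\delta_{ij}=1$ form a partial order $Q$, which extends $\prec$.

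The vectors $\delta$ and $\mu^Q$ agree wherever $\delta$ is integral, and an inequality (3) that is tight for $\delta$ is tight for $\mu^Q$. Therefore $\delta+\varepsilon(\delta-\mu^Q)$ is feasible for small $\varepsilon>0$. Optimality of $\delta$ gives $\operatorname{cost}(\mu^Q)\le\operatorname{cost}(\delta)$. □

### 2.2. Hereditary strengthenings

A *hereditary strengthening* $\mathsf R$ of SLO assigns to each instance $I$ a set $\mathsf R(I)$ on which the cost attains a minimum $\mathsf{OPT}_{\mathsf R}(I)$, subject to three conditions.

- **(R1)** $\mathsf R(I)$ contains all schedules of $I$ and is contained in $\mathsf{SLO}(I)$.
- **(R2)** If $I'$ arises from $I$ by deleting any number of jobs and renaming the others, then each $\delta\in\mathsf R(I)$ restricts to a vector of $\mathsf R(I')$. The remaining jobs keep their data and their order relations.
- **(R3)** If $I'$ arises from $I$ by extending the partial order, then $\mathsf{OPT}_{\mathsf R}(I')\ge\mathsf{OPT}_{\mathsf R}(I)$.

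We call $\mathsf R$ *improving* if $\mathsf{OPT}_{\mathsf R}(I)>\mathsf{OPT}_{\mathsf{SLO}}(I)$ for at least one instance. We call it *$1/d$-integral* if every instance has an optimal solution whose entries are multiples of $1/d$. Nothing is required of the other optimal solutions or extreme points. Denominators bounded by a constant $D$ are covered by $d=D!$.

The usual ways of tightening SLO satisfy (R1)–(R3). One of them is to add an *inequality type*. This is a linear inequality valid for the schedules of one fixed partial order, imposed on the image of every injective order-preserving map of that order into the instance. Another is to apply a fixed level of the Sherali–Adams or Lasserre hierarchy. In both cases, adding jobs or precedence constraints preserves all existing constraints.

Potts's triangle inequalities form an inequality type that is not improving, since all midpoints satisfy them. For an improving type, take six jobs $s_1,s_2,s_3,t_1,t_2,t_3$ with $s_u\prec t_v$ for $u\ne v$, and put $x_v=\delta(t_v,s_v)$. By (4), $x_u+x_v\le1$ for $u\neq v$. So every schedule satisfies

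$$x_1+x_2+x_3\le1,\tag{5}$$

while the midpoint gives $\frac32$. Let $p_{s_v}=w_{t_v}=M$, and let all other data be 1. The cost is $(9-x_1-x_2-x_3)M^2+O(M)$, so (5) improves the bound when $M$ is large.

### 2.3. The balance of a strengthening

For the rest of this section, fix an improving $1/d$-integral hereditary strengthening $\mathsf R$. Doubling $d$ if necessary, we assume that $d$ is even.

The *balance* of $\delta\in\mathsf{SLO}(I)$ is the minimum of $\delta_{ij}$ over all ordered pairs $i\parallel j$. It is $\frac12$ if there is no such pair. Let $\theta(I)$ be the largest balance of a $1/d$-integral vector in $\mathsf R(I)$. This number lies in the finite set $\{0,\frac1d,\dots,\frac12\}$, so the minimum

$$\theta:=\min_I\theta(I)$$

over all instances is attained. Fix an instance $H$ with $\theta(H)=\theta$. Let $h$ be its number of jobs, and let $B$ be the largest of its weights and processing times. These are constants that depend only on $\mathsf R$ and $d$.

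**Lemma 2.2.** $\theta\le\frac12-\frac1d$.

**Proof.** Otherwise $\theta=\frac12$, which means that for every instance $\mathsf R$ contains the midpoint of its precedence order. Given $I$, take $Q$ from Lemma 2.1, and let $I'$ be $I$ with precedence order $Q$. By (R3),

$$\mathsf{OPT}_{\mathsf R}(I)\le\mathsf{OPT}_{\mathsf R}(I')\le\operatorname{cost}(\mu^Q)=\mathsf{OPT}_{\mathsf{SLO}}(I).$$

So $\mathsf R$ is not improving. □

When $\theta>0$, fractional solutions may be much cheaper than all schedules. A hardness proof then has to exhibit good fractional solutions, although we have no description of $\mathsf R$. The following lemma supplies them. It is in the spirit of the ordering property in the Ramsey theory of partial orders [16], but it has a direct proof.

**Lemma 2.3.** *For every instance $I$ and every schedule $L$ of $I$, there is $\delta\in\mathsf R(I)$ of balance at least $\theta$ such that $\delta_{ij}\ge\frac12$ whenever $i$ comes before $j$ in $L$.*

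**Proof.** Give each job a *level*, equal to its position in $L$. We construct instances $I_0=I,I_1,\dots,I_{n-1}$, in each of which levels increase strictly along $\prec$.

To form $I_r$, take two disjoint copies of $I_{r-1}$, with the same data and levels. Call a job *low* if its level is at most $r$, and *high* otherwise. Let every low job of either copy precede every high job of the other copy.

Within a copy, predecessors of low jobs are low and successors of high jobs are high. No chain uses two of the new relations. Hence the enlarged relation is transitive, and it restricts to the order of $I_{r-1}$ on each copy.

We claim that for every $\delta\in\mathsf{SLO}(I_r)$, one of the two copies satisfies

$$\delta_{ij}\ge\tfrac12\quad\text{for all low } i\text{ and high } j\text{ in that copy.}\tag{6}$$

Suppose that $(i,j)$ violates (6) in the first copy and $(i',j')$ violates it in the second. Since $i'\prec j$ and $i\prec j'$, inequality (4) gives $\frac12<\delta_{ji}\le\delta_{i'j'}<\frac12$. This proves the claim.

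By the definition of $\theta$, the set $\mathsf R(I_{n-1})$ contains a vector of balance at least $\theta$. For $r=n-1,\dots,1$ in turn, restrict the current vector to a copy of $I_{r-1}$ that satisfies (6). By (R2), the final vector belongs to $\mathsf R(I)$. Restriction does not decrease the balance. If $i$ has level $r$ and $j$ has a larger level, then step $r$ ensures $\delta_{ij}\ge\frac12$. □

The exponentially large instance $I_{n-1}$ serves only in this existence proof. The reduction does not construct it.

### 2.4. Encoding a graph

Let $G$ be a graph on $\{1,\dots,\nu\}$ with rational vertex weights $c_v\in[0,1]$. Write $c(X)=\sum_{v\in X}c_v$. Let $\alpha_h(G,c)$ be the maximum of $c(X)$ over the sets $X$ that contain no clique of size $h$.

We define an instance $I(G,c)$. Following Ambühl et al. [2], create two jobs $s_v,t_v$ for each vertex, and let

$$s_u\prec t_v\iff u<v\ \text{ or }\ uv\text{ is an edge of } G.$$

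Next we attach copies of $H$. For each clique $K$ of size $h$, fix a bijection $a\mapsto v(a)$ from the jobs of $H$ to $K$. Add a new copy $\{a_K\}$ of $H$, with its order and its data, and let

$$s_{v(a)}\prec b_K\iff a\preceq b\text{ in } H,\qquad\quad b_K\prec t_{v(a)}\iff a\not\preceq b\text{ in } H.\tag{7}$$

There are no other relations.

This defines a partial order. The jobs $s_v$ are minimal and the jobs $t_v$ are maximal. Within a copy of $H$, the successors of $s_{v(a)}$ are closed upward and the predecessors of $t_{v(a)}$ are closed downward. Finally, $s_{v(a)}\prec b_K\prec t_{v(a')}$ implies $a\ne a'$. In that case $v(a)v(a')$ is an edge, and $s_{v(a)}\prec t_{v(a')}$ already holds.

In particular, $s_v\parallel t_v$ for every $v$. We write $x_v=x_v(\delta)=\delta(t_v,s_v)$.

The instance has $n\le2\nu+h\nu^h$ jobs. Put $M=8dBn^2$ and $U=M^{\nu+1}$. As in [2], the remaining data are geometric:

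$$p_{s_v}=M^{\nu+1-v},\qquad w_{s_v}=1,\qquad p_{t_v}=1,\qquad w_{t_v}=1+\lfloor c_vM^v\rfloor .$$

For an ordered pair $i\parallel j$, define

$$e_{ij}=\begin{cases}p_iw_j/U-c_v&\text{if }(i,j)=(s_v,t_v),\\ p_iw_j/U&\text{otherwise.}\end{cases}$$

We check that $0\le e_{ij}\le2B/M$.

- For $(s_v,t_v)$, we have $0\le p_iw_j-c_vU\le M^\nu$.
- For $(s_u,t_v)$ with $u\ne v$, unrelatedness forces $u>v$. Hence $p_iw_j\le M^{\nu+1-u}\cdot2M^v\le2M^\nu$.
- If $i$ is not one of the jobs $s_u$, then $p_i\le B$ and $w_j\le2M^\nu$.
- If $j$ is not one of the jobs $t_v$, then $w_j\le B$ and $p_i\le M^\nu$.

It follows that $\sum_{i\parallel j}e_{ij}\le\frac1{4d}$.

Substituting $\delta_{ij}=1-\delta_{ji}$ for the unrelated pairs gives $\operatorname{cost}(\delta)=U\,(F-g(\delta))$ on $\mathsf{SLO}(I(G,c))$. Here

$$g(\delta)=\sum_vc_v(x_v-\theta)+\sum_{i\parallel j}e_{ij}\delta_{ji},\tag{8}$$

and $F=U^{-1}\sum_{(i,j):\,j\not\prec i}p_iw_j-\theta\sum_vc_v$ does not depend on $\delta$. Minimizing the cost is therefore the same as maximizing $g$.

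**Lemma 2.4.** *Let $I=I(G,c)$.*

(a) *For every stable set $S$ of $G$ there is $\delta\in\mathsf R(I)$ with $x_v\ge\theta$ for all $v$ and $x_v\ge\theta+\frac1d$ for $v\in S$. In particular, $g(\delta)\ge c(S)/d$.*

(b) *Every $\delta\in\mathsf R(I)$ satisfies $g(\delta)\le\alpha_h(G,c)+\frac1{4d}$.*

**Proof.** (a) Add to $\prec$ the arcs $t_v\to s_v$ for $v\in S$. Suppose that this creates a cycle, and let the cycle use the new arcs at $v_1,\dots,v_r$ in this order. Then $s_{v_i}\prec t_{v_{i+1}}$ for all $i$, with indices modulo $r$. Since $S$ is stable, this means $v_1<\dots<v_r<v_1$, which is impossible. So some schedule places $t_v$ before $s_v$ for every $v\in S$. Apply Lemma 2.3 to this schedule, and use $\frac12\ge\theta+\frac1d$ from Lemma 2.2.

(b) The maximum of $g$ on $\mathsf R(I)$ is attained at a $1/d$-integral vector, so we may assume that $\delta$ is one. Let $X=\{v:x_v>\theta\}$.

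Suppose that $X$ contains a clique $K$ of size $h$. For any ordered pair $a\parallel b$ in $H$, definition (7) gives $s_{v(a)}\prec a_K$ and $b_K\prec t_{v(a)}$. By (4),

$$\delta(b_K,a_K)\ge\delta(t_{v(a)},s_{v(a)})>\theta .$$

By (R2), the restriction of $\delta$ to this copy of $H$ is a $1/d$-integral vector of $\mathsf R(H)$. Its balance exceeds $\theta$, contradicting $\theta(H)=\theta$.

Hence $c(X)\le\alpha_h(G,c)$. The first sum in (8) is at most $c(X)$, and the second is at most $\frac1{4d}$. □

### 2.5. The lower bound

It remains to separate graphs with a heavy stable set from graphs in which every heavy set contains a clique of size $h$. Hardness results of this kind go back to Lund and Yannakakis [15]. For Section 3 we need a version in which only the vertex weights vary. We obtain it from the graph of Feige et al. [7] and parallel repetition.

A *clause* is a disjunction of an ordered triple of literals over $m$ Boolean variables, so there are $8m^3$ clauses. A *formula* $\Phi$ is a nonempty list of clauses. Let $\pi_\Phi(D)$ be the relative frequency of clause $D$ in the list. Let $\Phi(z)$ be the fraction of the list satisfied by $z\in\{0,1\}^m$.

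For a positive integer $q$, the graph $G_{m,q}$ has a vertex $v=(D_1,\tau_1,\dots,D_q,\tau_q)$ for every choice of clauses $D_r$ and of satisfying assignments $\tau_r$ to the variables of $D_r$. Two vertices are adjacent if, for some $r$, their $r$th assignments give different values to a common variable. A formula defines the weights

$$c^\Phi_v=\prod_{r=1}^q\pi_\Phi(D_r).$$

Let $S_z$ be the set of vertices all of whose assignments agree with $z$. It is stable, it does not depend on $\Phi$, and

$$c^\Phi(S_z)=\Phi(z)^q.\tag{9}$$

We use the parallel repetition theorem of Raz [18] in the following form. There is an absolute constant $\gamma<1$ such that, for every two-prover one-round game with at most eight answers per prover and value at most $\frac{29}{30}$, the $q$-fold parallel repetition has value at most $\gamma^q$.

**Lemma 2.5.** *If $\max_z\Phi(z)\le\frac9{10}$, then $\alpha_h(G_{m,q},c^\Phi)\le h^2\gamma^q$.*

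**Proof.** Consider the usual clause–variable game. The first prover receives a clause drawn from $\pi_\Phi$, and the second receives the variable in a uniformly random position of that clause. They win if the first returns a satisfying assignment of the clause that agrees with the bit returned by the second. A deterministic strategy of the second prover is an assignment, and it violates at least a tenth of the clauses. So the value is at most $\frac{29}{30}$.

Let $X$ contain no clique of size $h$. Vertices with the same clauses $(D_1,\dots,D_q)$ are pairwise adjacent, so fewer than $h$ of them lie in $X$. Hence, in the repeated game, the first prover's question is the clause tuple of some vertex of $X$ with probability at least $c^\Phi(X)/h$. In this event he answers according to one such vertex.

On question $(y_1,\dots,y_q)$, the second prover considers the vertices of $X$ in which $y_r$ occurs in $D_r$ for every $r$. She lists the strings $(\tau_1(y_1),\dots,\tau_q(y_q))$ that they give. Different strings come from adjacent vertices, so the list has fewer than $h$ members. If it is nonempty, she answers with a uniformly random member.

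Whenever the first prover uses a vertex of $X$, its string is on her list. The provers therefore win with probability at least $c^\Phi(X)/h^2$, and this is at most $\gamma^q$. □

Fix a constant $q\ge6$ with $h^2\gamma^q\le\frac1{4d}$. Let $I_\Phi=I(G_{m,q},c^\Phi)$, and let $g_\Phi$ be the corresponding function (8). Lemmas 2.4(b) and 2.5 show that

$$\max_z\Phi(z)\le\tfrac9{10}\quad\Longrightarrow\quad g_\Phi(\delta)\le\tfrac1{2d}\ \text{ for all }\delta\in\mathsf R(I_\Phi).\tag{10}$$

We can now prove the main result.

**Theorem 2.6.** *Let $d$ be a positive integer and let $\mathsf R$ be a $1/d$-integral hereditary strengthening of* SLO. *Then either $\mathsf{OPT}_{\mathsf R}(I)=\mathsf{OPT}_{\mathsf{SLO}}(I)$ for every instance $I$, or it is NP-hard to decide, given $I$ and a rational $T$, whether $\mathsf{OPT}_{\mathsf R}(I)\le T$.*

**Proof.** If the first alternative fails, then $\mathsf R$ is improving by (R1), and the construction above applies. By Håstad's theorem [10], it is NP-hard to distinguish satisfiable formulas from those with $\max_z\Phi(z)\le\frac9{10}$.

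Since $d,\theta,H$ and $q$ are fixed, $I_\Phi$ has polynomially many jobs, and its data have $O(\nu\log M)$ bits. So $I_\Phi$ and $T=U(F-\frac1d)$ are computable in polynomial time.

If $\Phi$ is satisfiable, then (9) and Lemma 2.4(a) give a vector of $\mathsf R(I_\Phi)$ with $g_\Phi\ge\frac1d$. Hence $\mathsf{OPT}_{\mathsf R}(I_\Phi)\le T$. If $\max_z\Phi(z)\le\frac9{10}$, then (10) gives $\mathsf{OPT}_{\mathsf R}(I_\Phi)\ge U(F-\frac1{2d})>T$. □

Two examples delimit the statement. First, "NP-hard" cannot be replaced by "exact". Let $\mathsf R(I)$ consist of the vectors $\frac12(\delta+\delta')$, where $\delta\in\mathsf{SLO}(I)$ and $\delta'$ lies in the convex hull of the schedules. This is a $\frac14$-integral hereditary strengthening, and its bound lies halfway between $\mathsf{OPT}_{\mathsf{SLO}}$ and the optimum.

Second, (R2) cannot be omitted. Use the convex hull of the schedules for instances with at most six jobs, and SLO for all others. This relaxation satisfies (R1) and (R3), and it is improving, half-integral and solvable in polynomial time.

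## 3. Unconditional lower bounds on the size of a strengthening

A *linear formulation* of size $\sigma$ represents a set as an affine image of a polyhedron defined by $\sigma$ inequalities and any number of equations. A *semidefinite formulation* of size $\sigma$ represents it as an affine image of an affine section of the cone of positive semidefinite $\sigma\times\sigma$ matrices. Neither has to be efficiently constructible.

The nonnegative rank of a matrix $A$ is the least $r$ such that $A_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb R^r_+$. The psd rank is defined in the same way, with positive semidefinite $r\times r$ matrices in place of vectors. Both ranks are subadditive, and the psd rank is at most the nonnegative rank. We use two known results.

*Factorization* [21, 8]. Suppose that a set has a linear (semidefinite) formulation of size $\sigma$. If the affine functions $f_i$ are nonnegative on the set and the points $\delta^j$ belong to it, then the matrix $(f_i(\delta^j))$ has nonnegative (psd) rank at most $\sigma+1$. This is conic duality, applied in the smallest face of the cone that contains the section.

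*Lower bounds for* MAX 3-SAT. Fix $\beta$ with $\frac9{10}<\beta<1$. Let $A_m$ be the matrix with entries $\beta-\Phi(z)$. Its rows are the formulas on $m$ variables with $\max_z\Phi(z)\le\frac9{10}$, and its columns are the assignments. There is $\varepsilon>0$ such that each of the following holds for infinitely many $m$:

- the nonnegative rank of $A_m$ is at least $2^{m^\varepsilon}$;
- the psd rank of $A_m$ is at least $m^{\varepsilon\log m/\log\log m}$.

The first is the matrix form of Theorem 1.2 of Kothari et al. [13], applied to the hierarchy lower bounds of [9, 20]. The second follows from Theorem 1.5 and Proposition 1.13 of Lee et al. [14].

**Theorem 3.1.** *Let $\mathsf R$ be an improving $1/d$-integral hereditary strengthening of* SLO *such that $\mathsf R(I)$ does not depend on the weights of $I$. There is $\eta>0$ such that each of the following holds for infinitely many $n$.*

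(a) *For some instance $I$ with $n$ jobs, every linear formulation of $\mathsf R(I)$ has size at least $2^{n^\eta}$.*

(b) *For some instance $I$ with $n$ jobs, every semidefinite formulation of $\mathsf R(I)$ has size at least $n^{\eta\log n/\log\log n}$.*

**Proof.** We keep the notation of Section 2 and fix $m$. The instances $I_\Phi$ have the same $n=m^{O(1)}$ jobs, the same order and the same processing times. They therefore share one feasible region. Suppose that it has a formulation of size $\sigma$, and let "rank" mean the corresponding kind of rank. We bound the rank of $A_m$ for $\beta=1-\frac1{2q}$.

For each assignment $z$, choose a vector $\delta^z$ in the common region by applying Lemma 2.4(a) to $S_z$. The inequalities on $x_v(\delta^z)$ in that lemma do not involve $\Phi$. Let $\chi^z$ be the indicator vector of $S_z$. By (8) and (9),

$$\frac12-\Phi(z)^q=\Bigl(\frac12-d\,g_\Phi(\delta^z)\Bigr)+\sum_vc_v^\Phi\Bigl(d\,\bigl(x_v(\delta^z)-\theta\bigr)-\chi^z_v\Bigr)+d\sum_{i\parallel j}e^\Phi_{ij}\,\delta^z_{ji}.$$

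By (10) and factorization, the first term on the right is a matrix of rank at most $\sigma+1$. Each remaining summand is a nonnegative function of $\Phi$ times a nonnegative function of $z$. So the matrix $\bigl(\frac12-\Phi(z)^q\bigr)$ has rank at most $\sigma+1+n+n^2$.

To remove the exponent, substitute $\varphi=\Phi(z)$ in the identity

$$q(\beta-\varphi)=\Bigl(\frac12-\varphi^q\Bigr)+\sum_{r=0}^{q-2}(q-1-r)\,\varphi^r(1-\varphi)^2 .$$

The matrices $(\Phi(z))$ and $(1-\Phi(z))$ have nonnegative rank at most $8m^3$, with one term for each clause. Nonnegative rank is submultiplicative under entrywise products. Hence each term of the last sum has nonnegative rank at most $(8m^3)^q\le\nu\le n$.

Altogether, $A_m$ has rank at most $\sigma+O(n^2)$. Since $n$ is polynomial in $m$, the two lower bounds for $A_m$ give (a) and (b). □

**Corollary 3.2.** *Let $\mathsf R$ be obtained from* SLO *by adding finitely many inequality types, or by applying a fixed level of the Sherali–Adams or Lasserre hierarchy. If $\mathsf R$ improves the bound on one instance, then for every $d$ there is an instance on which no optimal solution of $\mathsf R$ is $1/d$-integral.*

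**Proof.** These are hereditary strengthenings with formulations of polynomial size that do not involve the weights. Apply Theorem 3.1. □

In particular, the six-job inequalities (5) already force unbounded denominators. No finite list of further inequality types can restore a bound on them.

Our reduction uses exponentially large weights and processing times, and we do not know whether Theorem 2.6 holds with strong NP-hardness. It would also be interesting to know how fast the denominators of a compact improving strengthening must grow with $n$.
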